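# Sharp Limits on Accumulation and Dilution for Multi-Temperature Soft Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for compositional objects such as proteins are often trained with soft Bellman operators, which can overshoot the best Q-value (accumulation) or undershoot it (dilution). Jiralerspong et al. (2025) balance these errors with general mellowmax, a linear combination of logsumexps at two temperatures. We determine how far this construction can be pushed.

With $k$ actions, consider all linear combinations of logsumexps at $m$ inverse temperatures in $(0,\tau]$, with unrestricted real weights. We prove that, for all $k\ge2$ and $m\ge1$, the least possible sum of worst-case accumulation and worst-case dilution is within absolute constant factors of
$$
\frac{\log k}{\tau}\,m^{-\gamma_k},\qquad \gamma_k=\frac2\pi\arctan\frac{\pi}{\log(k-1)}.
$$
The ratio tends to one as $k\to\infty$, uniformly in $m$. Thus, for large action sets and equal $\tau$, no setting of general mellowmax improves this sum over the soft Bellman operator to first order. Halving it takes $k^{(\log 2)/2+o(1)}$ temperatures. The exponent comes from the complex zeros of the partition function. If the logsumexps may be combined nonlinearly, the optimum becomes $\Theta(\min\{\log k,(\log k)^2/m\}/\tau)$ for $m\le k^{1/5}$.

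## 1 Introduction

Many searches for useful molecules or sequences build a candidate one part at a time and score the finished object with a proxy reward. A soft Bellman operator carries that score back to the early decisions. Its bias matters: a large group of mediocre continuations can outweigh one excellent continuation, and the error recurs at every step.

Jiralerspong et al. (2025) measure this bias by accumulation and dilution. The soft Bellman operator underlying generative flow networks (GFNs) has only the former, while mellowmax has only the latter. Their general mellowmax (GM) operator balances the two. It retains a simple trajectory constraint, which evaluates one network at two softmax temperatures instead of one.

This suggests an immediate way to improve their bounds: use more temperatures. Every linear combination of logsumexps that commutes with shifts has a trajectory constraint of the same form. Moreover, logsumexp is analytic in the inverse temperature, so one can hope to extrapolate from moderate temperatures to the hard maximum. We determine the best worst-case result of any such extrapolation.

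**Our contributions:** (1) We prove a **lower bound for all linear combinations** of $m$ logsumexps with inverse temperatures in $(0,\tau]$. It assumes no convexity, monotonicity or bound on the weights, and it includes every setting of GM. (2) We construct **operators that match the bound**, within constant factors for every $k$ and with the sharp leading constant as $k\to\infty$. (3) We determine the optimal order for **arbitrary nonlinear combinations** when $m\le k^{1/5}$. Even these need $\Omega(\log k)$ temperatures to gain a constant factor as $k\to\infty$.

## 2 Related work

Mellowmax is due to Asadi & Littman (2017), and soft mellowmax (SMM) to Gan et al. (2021). The latter work, and Song et al. (2019) for the Boltzmann operator, analyze the errors of particular operators. The closest result is Table 1 of Jiralerspong et al. (2025), which bounds the accumulation and dilution of GM. We know of no earlier lower bound over the whole linear class, or optimal construction for a growing number of temperatures.

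Other limits on approximating a maximum assume smoothness. Epasto et al. (2020) study Lipschitz soft-max maps, and Samakhoana & Grimmer (2025) show that logsumexp is nearly optimal among convex smoothings with a given smoothness constant. These results do not give our bound, because unrestricted weights leave the smoothness constant uncontrolled. Combining regularization levels to cancel bias is Richardson extrapolation, which Bach (2021) applies to smoothing as the regularization tends to zero. Here the error must be uniform over all Q-vectors.

Our tools are classical. The role of complex-temperature zeros goes back to Fisher (1965), and extrapolation through a zero-free region is the method of Barvinok (2016). Interpolation with Blaschke products is standard in optimal recovery (Osipenko, 1976). Trefethen (2020) quantifies the difficulty of continuing a general bounded analytic function from inexact data. Our lower bound concerns exact data and a much smaller class: it uses only a one-parameter family of Q-vectors. Its proof combines a Mellin transform with Turán's inequality (Nazarov, 1993).

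## 3 Background and Motivation

**Discrete compositional processes (DCPs).** We consider sequences $x\in[k]^d$, generated from left to right and scored by a reward $\Phi(x)$. States are prefixes. An operator is a map $T:\mathbb R^k\to\mathbb R$ satisfying $T(Q+b\mathbf 1)=T(Q)+b$. It defines values by
$$
v(x)=\Phi(x),\qquad v(s)=T(Q_s),\qquad Q_s=(v(sa))_{a\in[k]}.
$$
We write $\operatorname{lse}(Q)=\log\sum_a e^{Q_a}$ and $\sigma_t(Q)=\operatorname{softmax}(tQ)$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

**Accumulation and dilution.** These are the positive and negative parts of $\Delta^T(Q)=T(Q)-\max Q$. We study the *spread*
$$
\mathcal E(T)=\sup_Q\Delta^T(Q)-\inf_Q\Delta^T(Q).
$$
Worst-case accumulation and worst-case dilution sum to at least $\mathcal E(T)$, and $\sup|\Delta^T|\ge\mathcal E(T)/2$. Both become equalities after a suitable constant is added to $T$. Such a constant does not affect any softmax policy in our DCPs. The spread measures the part of the bias that does affect decisions.

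**Proposition 3.1.** *Let $d\ge2$ and $\mathcal E(T)<\infty$, and let $\hat x$ be obtained by always choosing an action of largest Q-value. Then*
$$
\sup_\Phi\big(\max\Phi-\Phi(\hat x)\big)=(d-1)\,\mathcal E(T).
$$

The proof is in App. A.

**General mellowmax.** For $q\in[0,1]$, $\alpha\ge0$ and $\omega>0$, GM can be written as
$$
T^{\rm GM}(Q)=\frac1\omega\operatorname{lse}\big((q\alpha+\omega)Q\big)-\frac q\omega\operatorname{lse}(\alpha Q).
$$
It gives soft Bellman at $q=0$ and SMM at $q=1$. When $q\alpha+\omega>\alpha$, Jiralerspong et al. bound its accumulation by $(1-q)\log k/\omega$ and its dilution by $q\log k/(q\alpha+\omega)$.

### 3.1 What can another temperature achieve?

Replacing $T(Q)$ by $T(\lambda Q)/\lambda$ divides the spread by $\lambda$ and multiplies every inverse temperature by $\lambda$. To separate the choice of operator from this rescaling, we fix an upper bound $\tau$ on the inverse temperatures. For GM in the regime above, the largest is $q\alpha+\omega$, the inverse temperature of its sampling policy. The baseline is the soft Bellman operator $\operatorname{lse}(\tau Q)/\tau$, whose spread is $\log k/\tau$.

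**Motivating example.** Suppose that one action is better than all the others, so that $Q=(D,0,\dots,0)$. If $D=(1-\varepsilon)\log k/\tau$, then
$$
0\le \operatorname{lse}(tQ)-\operatorname{lse}(0)\le k^{-\varepsilon}\qquad(0<t\le\tau).
$$
A combination with moderate weights barely notices the better action. Large weights can magnify the difference, and even GM has unbounded weights as $\omega\to0$. The question is whether they can do so without creating a larger error at another value of $D$.

## 4 Multi-Temperature Operators

**Definition 4.1.** A *linear $m$-temperature operator* has the form
$$
T(Q)=c_0+\sum_{j=1}^m c_j\operatorname{lse}(t_jQ),\qquad 0<t_j\le\tau,\qquad \sum_{j=1}^m c_jt_j=1.
$$
The real weights and the temperatures may depend on $k$, but not on $Q$. We write $\|c\|_1=\sum_{j\ge1}|c_j|$.

The normalization is necessary for finite spread, as constant vectors show. It implies $\tau\|c\|_1\ge1$. Zero weights are allowed, and a term with $t_j=0$ is absorbed into $c_0$.

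### 4.1 Trajectory constraints

These operators inherit the trajectory constraint of GM. For a learned table $\hat Q$, let $\hat p_t(x)$ be the probability of $x$ under the policy $\sigma_t(\hat Q_s)$.

**Proposition 4.2.** *For a linear $m$-temperature operator with $c_0=0$, there is a constant $v_0$ such that*
$$
v_0+\sum_{j=1}^m c_j\log\hat p_{t_j}(x)=\Phi(x)\qquad\text{for all }x
$$
*if and only if $\hat Q_s-Q_s$ is a multiple of $\mathbf1$ at every nonterminal state.*

This is a direct extension of the trajectory theorem of Jiralerspong et al. to our class of operators; see App. A. Each new temperature costs one more log-softmax.

### 4.2 The optimal spread

Define
$$
\theta_k=\arg\big(\log(k-1)+i\pi\big)\in(0,\pi/2],\qquad \gamma_k=\frac{2\theta_k}{\pi}.
$$

**Theorem 4.3 (Linear combinations).** *There is an absolute constant $C$ such that the following hold for all $k\ge2$, $m\ge1$ and $\tau>0$.*

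*(i) Every linear $m$-temperature operator satisfies*
$$
\mathcal E(T)\ge\frac{\max\{C^{-1}\log k,\ \log k-C\log\log 3k\}}{\tau}\,M^{-\gamma_k},
$$
*where $M=\min\{m,\,1+\log(\tau\|c\|_1)\}$.*

*(ii) There is an explicit linear $m$-temperature operator with $\tau\|c\|_1\le22^m$ and*
$$
\mathcal E(T)\le\frac{\log k+C\log\log 3k}{\tau}\,m^{-\gamma_k}.
$$

The proofs are in Apps. B and C. Table 1 gives the exponent for binary choices and for the alphabet sizes in the experiments of Jiralerspong et al.

| Actions | Bits | Nucleotides | Amino acids | 8-bit words |
|---|---|---|---|---|
| $k$ | $2$ | $4$ | $20$ | $256$ |
| $\gamma_k$ | $1$ | $0.786$ | $0.521$ | $0.328$ |

*Table 1: The optimal spread of a linear combination decays as $m^{-\gamma_k}$. Values are rounded.*

As $k\to\infty$, we have $\gamma_k=2/\log k+O((\log k)^{-3})$. Substituting this into the theorem gives the following.

**Corollary 4.4.** *(a) For every setting of GM, with $\tau=\max\{\alpha,q\alpha+\omega\}$, worst-case accumulation and worst-case dilution sum to at least $(\log k-C\log\log3k)/\tau$.*

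*(b) Fix $\lambda>1$ and let $k\to\infty$. The least $m$ for which a linear $m$-temperature operator has spread at most $\log k/(\lambda\tau)$ is $k^{(\log\lambda)/2+o(1)}$. Whatever its number of temperatures, such an operator must have $\log(\tau\|c\|_1)\ge k^{(\log\lambda)/2-o(1)}$.*

Thus, at fixed $\tau$, tuning GM can exchange accumulation for dilution but cannot lower their sum to first order. The $\log\log k$ term in the lower bound is necessary: SMM already attains spread $(\log k-\log\log k+O(1))/\tau$ (App. B.3).

### 4.3 Where the exponent comes from

**Proposition 4.5 (Zero-free sector).** *If $Q\in\mathbb R^k$ and $\max Q=0$, then $Z_Q(t)=\sum_a e^{tQ_a}$ avoids $(-\infty,0]$ whenever $|\arg t|<\theta_k$. No larger angle has this property.*

Hence $\log Z_Q$ is analytic in a sector that does not depend on $Q$. The substitution $w=t^{1/\gamma_k}$ opens this sector to a half-plane. There, $m$ values at points $w\le1$ suffice to extrapolate to $w$ of order $m$. This simulates an inverse temperature of order $m^{\gamma_k}$.

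For the converse, we apply a Mellin transform in the parameter $D$ of the motivating example. The zeros on the edge of the sector determine how fast the transform decays. Small spread then bounds $\sum_jc_jt_j^s$ on a vertical line, with growth $e^{\theta_k|\operatorname{Im}s|}$. A sum of only $m$ exponentials cannot sustain this growth far beyond $|\operatorname{Im}s|\approx m/\theta_k$. This restricts the moments $\sum_jc_jt_j^n$ enough to keep the better action hidden.

## 5 Nonlinear combinations

One could also let the weights depend on the observed logsumexps, for example by choosing the combination afresh at each state. Let $\mathcal N_m(k,\tau)$ be the infimum of the spread over all operators
$$
T(Q)=f\big(\operatorname{lse}(t_1Q),\dots,\operatorname{lse}(t_mQ)\big),
$$
where the $t_j\in(0,\tau]$ are fixed in advance and $f$ is arbitrary, possibly discontinuous.

**Theorem 5.1 (Nonlinear combinations).** *For $k\ge2$ and $1\le m\le k^{1/5}$,*
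$$
\mathcal N_m(k,\tau)=\Theta\left(\frac1\tau\min\left\{\log k,\frac{(\log k)^2}{m}\right\}\right),
$$
*with absolute constants. If $k\to\infty$ and $m=o(\log k)$, then $\mathcal N_m(k,\tau)=(1-o(1))\log k/\tau$.*

For the lower bound, App. D constructs two Q-vectors with exactly the same $m$ logsumexps and widely separated maxima. Nonlinearity therefore gives no first-order gain with a bounded number of temperatures. It does reduce the number needed to halve the spread, from $k^{0.346\ldots+o(1)}$ to $\Theta(\log k)$.

Some restriction on $m$ is necessary. With $m=k$ and $t_j=j\tau/k$, Newton's identities recover the multiset of Q-values, so $\mathcal N_k=0$. By Theorem 4.3, a linear combination of $k$ logsumexps gains only a factor $e^2+o(1)$.

## 6 Conclusion

We determined how much accumulation and dilution can be removed by extending general mellowmax to more temperatures. For linear combinations, the rate is set by the zero-free angle of a $k$-term partition function. On large action sets, any fixed-factor gain at a fixed maximum inverse temperature requires polynomially many temperatures and extremely large weights.

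These are worst-case statements about operators. They do not address training dynamics or contradict the reported empirical gains of GM, and the lower-order term is substantial for small alphabets. Finding the optimal constant for each fixed $k$ remains open.

# Appendix

**Notation.** By rescaling, we take $\tau=1$. We write $L=\log k$, $\ell=\log(k-1)$, $\theta=\theta_k$ and $\gamma=\gamma_k$. Both $\theta$ and $\gamma$ are within absolute constant factors of $1/L$.

## A Operators on DCPs

### A.1 Proof of Proposition 3.1

Along the greedy path $s_1,\dots,s_d$, we have $v(s_{i+1})\ge v(s_i)-\sup\Delta^T$. Along a path $s_1^*,\dots,s_d^*$ to an optimal object, we have $v(s_i^*)\ge v(s_{i+1}^*)+\inf\Delta^T$. Summing and using $v(s_1)\ge v(s_1^*)$ proves the upper bound.

For the lower bound, choose $Q^+$ and $Q^-$ with maximum zero and $T(Q^+)-T(Q^-)\ge\mathcal E(T)-\varepsilon$. Set
$$
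\Phi(x)=\begin{cases}\sum_{i=2}^d Q^-_{x_i},&x_1=1,\\[2pt] \sum_{i=2}^dQ^+_{x_i}-(d-1)(\mathcal E(T)-2\varepsilon),&x_1\ne1.\end{cases}
$$
Since $T$ commutes with shifts, $v(1)=(d-1)T(Q^-)$, and $v(a)\ge v(1)+(d-1)\varepsilon$ for $a\ne1$. Greedy generation avoids the first branch and loses at least $(d-1)(\mathcal E(T)-2\varepsilon)$. Let $\varepsilon\to0$. ∎

### A.2 Proof of Proposition 4.2

The normalization of the weights gives
$$
\sum_jc_j\log\sigma_{t_j}(\hat Q_s)[a]=\hat Q_s[a]-T(\hat Q_s).
$$
Let $u(s)$ be $v_0$ plus the sum of these terms along the path to $s$. The vector $(u(sa))_a$ is a shift of $\hat Q_s$, and its image under $T$ is $u(s)$. If the constraint holds, then $u=\Phi$ at the leaves, so $u=v$ by backward induction.

Conversely, if every $\hat Q_s$ is a shift of $Q_s$, the displayed terms equal $v(sa)-v(s)$ and telescope. ∎

## B The upper bound

### B.1 Proof of Proposition 4.5

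The claim is clear for real $t>0$. By conjugation, assume $0<\arg t<\theta$, and put $b=\cot(\arg t)>\ell/\pi$. With $u_a=-Q_a\operatorname{Im}t\ge0$,
$$
\operatorname{Re}\big[(1+ib)e^{tQ_a}\big]=g(u_a),\qquad g(u)=e^{-bu}(\cos u+b\sin u).
$$
Since $g'(u)=-(1+b^2)e^{-bu}\sin u$, the minimum of $g$ on $[0,\infty)$ is $g(\pi)=-e^{-b\pi}$. At least one $u_a$ is zero. Therefore
$$
\operatorname{Re}\big[(1+ib)Z_Q(t)\big]\ge1-(k-1)e^{-b\pi}>0,
$$
which excludes $Z_Q(t)\in(-\infty,0]$.

For $Q=(0,-1,\dots,-1)$, the function $Z_Q$ vanishes at $\ell+i\pi$. This proves sharpness. ∎

### B.2 Proof of Theorem 4.3(ii)

Put $A=2+\log(1+L)$, $\varepsilon=e^{-A}$ and $W=m/A$. Since $A^\gamma\le1+C(\log A)/L$, it suffices to obtain
$$
\mathcal E(T)\le(L+C)W^{-\gamma}. \tag{1}
$$
If $W\le1$, the operator $\operatorname{lse}(Q)$ does this. Assume $W>1$.

**An extrapolation formula.** For $1\le j\le m$, define
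$$
w_j=\frac12+\frac j{2m},\qquad t_j=w_j^\gamma,\qquad z_j=\frac{w_j-W}{w_j+W}.
$$
The map $t(z)=\big(W\frac{1+z}{1-z}\big)^\gamma$ sends the unit disc onto the sector $|\arg t|<\theta$. It sends $0$ to $W^\gamma$ and $z_j$ to $t_j$. Set
$$
B(z)=\prod_{j=1}^m\frac{z-z_j}{1-z_jz},\qquad b_j=-\frac{(1-z_j)B(0)}{z_jB'(z_j)}\in\mathbb R.
$$
The inequality $(1-x)/(1+x)\le e^{-2x}$ on $[0,1)$ gives $|B(0)|\le e^{-m/W}=\varepsilon$.

Let $f$ be analytic in the sector. Apply the residue theorem to
$$
\frac{(1-z)f(t(z))B(0)}{zB(z)}
$$
on $|z|=r$, and let $r\uparrow1$. Since $|B|\to1$ uniformly,
$$
\Big|f(W^\gamma)-\sum_jb_jf(t_j)\Big|\le\varepsilon\,\limsup_{r\uparrow1}\ \operatorname*{mean}_{|z|=r}\big|(1-z)f(t(z))\big|. \tag{2}
$$

**The operator.** For $f(t)=t$, we have $|(1-z)t(z)|\le2W^\gamma$. Thus
$$
\beta:=\sum_jb_jt_j\ge(1-2\varepsilon)W^\gamma.
$$
Take $c_j=b_j/\beta$ and $c_0=0$.

Now suppose $\max Q=0$. By Proposition 4.5, the principal logarithm $f=\log Z_Q$ is analytic in the sector. It satisfies $|\operatorname{Im}f|\le\pi$ and $\operatorname{Re}f\le L$. The circular mean of $\operatorname{Re}f(t(z))$ is $f(W^\gamma)\in[0,L]$, so the mean of its absolute value is at most $2L$.

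The right side of (2) is therefore at most $2\varepsilon(2L+\pi)$. Since $\Delta^T(Q)=\beta^{-1}\sum_jb_jf(t_j)$,
$$
\mathcal E(T)\le\frac{L+4\varepsilon(2L+\pi)}{(1-2\varepsilon)W^\gamma}.
$$
As $\varepsilon=e^{-2}/(1+L)$, this proves (1).

**The weights.** We have $|b_j|\le2/|B'(z_j)|$ and
$$
|B'(z_j)|\ge\prod_{i\ne j}\frac{|w_j-w_i|}{w_j+w_i}\ge\frac{(j-1)!\,(m-j)!}{(4m)^{m-1}}.
$$
Since $\beta\ge1/2$, it follows that $\|c\|_1\le4(8m)^{m-1}/(m-1)!\le(8e)^m\le22^m$. ∎

### B.3 The second-order term

Let $u>0$ solve $ue^u=(k-1)/e$. Then $u=L-\log L+O(1)$ as $k\to\infty$. For any $D_1,\dots,D_{k-1}\ge0$,
$$
\sum_a(D_a-u)e^{-D_a}\le(k-1)e^{-u-1}=u.
$$
Rearranging shows that $0\le-(\log Z_Q)'(t)\le u/t$ whenever $\max Q=0$ and $t>0$. By the mean value theorem, SMM with $\omega=1-\alpha$ has spread at most $u/\alpha$. Taking $\alpha$ close to one proves the claim after Corollary 4.4.

## C The lower bound

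### C.1 Two classical inequalities

**Turán's inequality** (see Nazarov, 1993). There is an absolute constant $C_T\ge1$ with the following property. If $p(\xi)=\sum_{j=1}^md_je^{i\lambda_j\xi}$, with $d_j\in\mathbb C$ and $\lambda_j\in\mathbb R$, then for bounded intervals $J\subseteq I$ of positive length,
$$
\sup_I|p|\le\big(C_T|I|/|J|\big)^{m-1}\sup_J|p|.
$$

**Poisson's inequality** (see Garnett, 1981, Chapter II). If $f$ is bounded and analytic on $\operatorname{Re}s\ge s_0$, then for $y>0$,
$$
\log|f(s_0+y)|\le\frac1\pi\int_{\mathbb R}\frac{y}{y^2+\xi^2}\log|f(s_0+i\xi)|\,d\xi.
$$

### C.2 The response to one better action

Define
$$
h(x)=\log\frac{k-1+e^x}{k}-\frac xk=\sum_{n\ge2}a_nx^n.
$$
Cauchy's estimate for $\log(1+(e^x-1)/k)$, with $|e^x-1|\le e^{|x|}-1$, gives
$$
|a_n|\le2,\qquad\text{and}\qquad |a_n|\le\frac{2e^r}{k}\,r^{-n}\quad\text{if }0<r\le\log(k/2). \tag{3}
$$
The series represents $h$ on $|x|\le1$, and on $|x|\le r$ in the second case.

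For $1<\operatorname{Re}s<2$, let
$$
G(s)=\int_0^\infty h(x)x^{-s-1}\,dx.
$$

**Lemma C.1.** *There is an absolute constant $C_0\ge1$ with the following property. For every $k\ge2$, there is a function $\varphi:\mathbb R\to[0,\infty]$, supported in $[-C_0,C_0]$ and with $\int\varphi\le C_0$, such that*
$$
|G(\tfrac32+i\xi)|\ge\frac{e^{-\theta|\xi|-\varphi(\xi)}}{CL^{3/2}(1+|\xi|)^2}\qquad(\xi\in\mathbb R).
$$

*Proof.* Two integrations by parts give
$$
G(s)=\frac1{s(s-1)}\int_0^\infty h''(x)x^{1-s}\,dx. \tag{4}
$$
With $\rho_j=\ell+(2j+1)\pi i$, the standard partial fraction expansion is
$$
h''(x)=\frac1{4\cosh^2((x-\ell)/2)}=-\sum_{j\in\mathbb Z}\frac1{(x-\rho_j)^2}.
$$
For $|\arg a|<\pi$, the beta integral gives
$$
\int_0^\infty \frac{x^{1-s}}{(x+a)^2}\,dx=\frac{\pi(1-s)}{\sin\pi s}\,a^{-s}.
$$
We may integrate term by term, because $|x-\rho_j|\ge(x+|\rho_j|)\sin(\theta/2)$ and $\sum_j|\rho_j|^{-\operatorname{Re}s}<\infty$. Thus
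$$
G(s)=\frac{\pi}{s\sin\pi s}\sum_{j\in\mathbb Z}(-\rho_j)^{-s}. \tag{5}
$$

Take $s=3/2+i\xi$. By conjugation we may assume $\xi\ge0$. For $j\ge0$, write $\rho_j=r_je^{i\phi_j}$, so that $\phi_0=\theta$. The terms for $\rho_j$ and its conjugate have moduli $r_j^{-3/2}e^{\mp(\pi-\phi_j)\xi}$. Also, $|\sin\pi s|\le e^{\pi\xi}$. Isolating the largest term in (5) gives
$$
|G(s)|\ge\frac{\pi}{|s|}\,r_0^{-3/2}e^{-\theta\xi}\big(1-\epsilon_k(\xi)\big), \tag{6}
$$
where
$$
\epsilon_k(\xi)=\sum_{j\ge1}\Big(\frac{r_0}{r_j}\Big)^{3/2}e^{-(\phi_j-\theta)\xi}+e^{-\pi\xi}\sum_{j\ge0}\Big(\frac{r_0}{r_j}\Big)^{3/2}.
$$
This function is nonincreasing. Since $r_0\le CL$, inequality (6) proves the required bound, with $\varphi=0$, wherever $\epsilon_k(\xi)\le3/4$.

*Large $k$ and $\xi\ge\ell$.* If $(2j+1)\pi\le\ell$, then $\phi_j-\theta\ge\pi j/\ell$. These indices contribute at most $\sum_{j\ge1}e^{-\pi j}<0.05$ to the first sum in $\epsilon_k(\ell)$. For large $k$, all other indices have $\phi_j-\theta\ge\pi/8$. Their contribution, together with the second sum, is $O(\ell^{3/2}e^{-\pi\ell/8})$. Hence $\epsilon_k(\ell)\le3/4$ for large $k$.

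*Large $k$ and $0\le\xi\le\ell$.* The function $h''$ is the density of $\ell+Y$, where $Y$ is standard logistic. With $\eta=\xi/\ell$, the integral in (4) equals
$$
\ell^{1-s}\,\mathbb E\big[(1+Y/\ell)^{-1/2-i\eta\ell};\ Y>-\ell\big].
$$
The region $Y<-\ell/2$ contributes $O(\ell e^{-\ell/2})$ to the expectation. Elsewhere the integrand is bounded by $\sqrt2$. For each fixed $Y$, it converges to $e^{-i\eta Y}$ uniformly in $\eta\in[0,1]$. By dominated convergence, the expectation tends uniformly to
$$
\frac{\pi\eta}{\sinh\pi\eta}\ge\frac{\pi}{\sinh\pi}>\frac14.
$$
Thus $|G(s)|\ge(4\sqrt\ell\,|s|\,|s-1|)^{-1}$ for large $k$. Together with the preceding case, this proves the lemma with $\varphi=0$ for all $k$ above an absolute threshold.

*The remaining finitely many $k$.* If $k\ge3$, then $\phi_j>\theta$ for $j\ge1$, so $\epsilon_k(\xi)\to0$ as $\xi\to\infty$. If $k=2$, its limit is
$$
\sum_{j\ge1}(2j+1)^{-3/2}\le\frac12\int_2^\infty x^{-3/2}\,dx<\frac34.
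$$
Hence (6) suffices outside a common bounded interval. Inside that interval, take $\varphi(\xi)=\max\{0,-\log|G(3/2+i\xi)|\}$. This is integrable because $G$ is analytic and not identically zero. Only finitely many $k$ are involved, so one constant $C_0$ works for all of them. ∎

### C.3 Moments of the weights

Fix a linear $m$-temperature operator, and put
$$
\mu(s)=\sum_{j=1}^mc_jt_j^s,\qquad M=\min\{m,1+\log\|c\|_1\}.
$$
Since $t_j\le1$, we have $|\mu(s)|\le\|c\|_1$ on $\operatorname{Re}s\ge0$.

**Lemma C.2.** *Let $\varphi$ be as in Lemma C.1. There is an absolute constant $C_1\ge2$ with the following property. If $U\ge1$ and*
$$
|\mu(\tfrac32+i\xi)|\le U(1+|\xi|)^2e^{\theta|\xi|+\varphi(\xi)}\qquad(\xi\in\mathbb R),
$$
*then, with $R=(C_1M/\theta)^\gamma\ge1$,*
$$
|\mu(n)|\le CUn^2R^{n-3/2}\qquad(n\ge2).
$$

*Proof.* Let $X=2C_0M/\theta>C_0$. We claim that
$$
\log|\mu(\tfrac32+i\xi)|\le\log U+2\log(1+2|\xi|)+\varphi(\xi)+H(\xi), \tag{7}
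$$
where
$$
H(\xi)=\begin{cases}\theta|\xi|,&|\xi|\le X,\\ 2\theta X+M\log(4C_T|\xi|/X),&|\xi|>X.\end{cases}
$$
For $|\xi|\le X$, this follows from the hypothesis. For $|\xi|>X$ and $M=m$, apply Turán's inequality with $J=[X,2X]$ and $I=[-2|\xi|,2|\xi|]$, noting that $\varphi$ vanishes on $J$. If $M<m$, use $\log|\mu|\le\log\|c\|_1\le M$ instead.

Apply Poisson's inequality with $y=n-3/2\ge1/2$. The term $\varphi$ contributes at most $C$. Since $1+2|\xi|\le2n(1+|\xi|/y)$, the second term in (7) contributes at most $2\log n+C$. The contribution of $H$ is at most
$$
\frac{2\theta y}{\pi}\int_0^X\frac{\xi\,d\xi}{y^2+\xi^2}+\frac{2y}{\pi}\int_X^\infty\frac{H(\xi)}{\xi^2}\,d\xi
\le\gamma y\log(3X)+\frac{2y}{\pi}\Big(2\theta+\frac MX\big(1+\log4C_T\big)\Big).
$$
Because $M/X=\theta/(2C_0)$, this is at most $\gamma y\log(C_1M/\theta)$ for a suitable absolute constant $C_1$. Exponentiating proves the lemma. ∎

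### C.4 Proof of Theorem 4.3(i)

Let $E=\mathcal E(T)$. It is finite, and it is positive because $T$ is smooth while the maximum is not. Define
$$
F(D)=T(D,0,\dots,0)-T(0)-\frac Dk=\sum_jc_jh(t_jD).
$$
By the definition of spread,
$$
\big|F(D)-(1-1/k)D\big|\le E\qquad(D\ge0). \tag{8}
$$
In the ranges covered by (3), we also have $F(D)=\sum_{n\ge2}a_n\mu(n)D^n$.

Take $R$ from Lemma C.2. Let $R_*$ be the least number at least $R$ such that
$$
|\mu(n)|\le ER_*^n\qquad\text{for all }n\ge2.
$$
It is finite because $\mu(n)$ is bounded. We will bound it in terms of $R$.

**Step 1: bounds on $F$.** For $0\le D\le1/(2R_*)$, the first estimate in (3) gives
$$
|F(D)|\le4E(R_*D)^2.
$$
At $D=1/(2R_*)$, this and (8) give $D/2\le2E$. Hence
$$
ER_*\ge1/8. \tag{9}
$$
For $D\ge1/(2R_*)$, inequalities (8) and (9) give $|F(D)|\le D+E\le10ER_*D$. Consequently,
$$
\int_0^\infty|F(D)|D^{-5/2}\,dD\le34\,ER_*^{3/2}. \tag{10}
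$$

**Step 2: bounds on the moments.** A change of variables in each summand gives
$$
\int_0^\infty F(D)D^{-s-1}\,dD=\mu(s)G(s)\qquad(\operatorname{Re}s=3/2).
$$
By (10) and Lemma C.1, the hypothesis of Lemma C.2 holds with $U=CL^{3/2}ER_*^{3/2}$. Inequality (9) ensures that $U\ge1$ if $C$ is large enough. Therefore
$$
|\mu(n)|\le CL^{3/2}n^2\,ER^n\,(R_*/R)^{3/2}\qquad(n\ge2). \tag{11}
$$
Divide by $E$ and take $n$th roots. Since $n\ge2$, the minimality of $R_*$ implies
$$
R_*/R\le CL^{3/4}(R_*/R)^{3/4}.
$$
Thus $R_*\le CL^3R$. Substitution into (9) and (11) yields
$$
E\ge\frac1{CL^3R},\qquad |\mu(n)|\le CL^6n^2ER^n. \tag{12}
$$
The first inequality proves the theorem for $k$ below any absolute threshold.

**Step 3: the leading constant.** For large $k$, set
$$
r=L-10\log L,\qquad D_0=\frac{r-1}{R}.
$$
Then $0<D_0<r\le\log(k/2)$. The second estimates in (3) and (12) give
$$
|F(D_0)|\le CL^{-10}L^6E\sum_{n\ge2}n^2(1-1/r)^n\le\frac{CE}{L}.
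$$
By (8), we obtain $(1+C/L)E\ge(1-1/k)D_0$, and hence
$$
E\ge\frac{L-C\log L}{R}.
$$
Finally,
$$
R=M^\gamma(C_1/\theta)^\gamma\le M^\gamma\Big(1+\frac{C\log L}{L}\Big).
$$
It follows that $E\ge(L-C\log L)M^{-\gamma}$. For large $k$, this is also at least $LM^{-\gamma}/2$. Together with Step 2, this proves the theorem. ∎

## D Proof of Theorem 5.1

### D.1 Lower bound

We may assume that the $t_j$ are distinct, adding temperatures if necessary. Let $\mathcal P$ be the real span of the functions $e^{t_jx}$. The next estimate uses the Blaschke product technique from the theory of Müntz polynomials (see Borwein & Erdélyi, 1995).

**Lemma D.1.** *If $p\in\mathcal P$ and $|p|\le1$ on $(-\infty,0]$, then for $y\ge0$, $r>1$ and $\nu\in\{0,1\}$,*
$$
|p^{(\nu)}(y)|\le r^{\nu+1}\exp\Big(ry+\frac{4m}{r-1}\Big).
$$

*Proof.* Write $p(x)=\sum_jd_je^{t_jx}$ and $P(z)=\sum_jd_j/(z-t_j)$. For $\operatorname{Re}z\le-1$,
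$$
P(z)=-\int_{-\infty}^0p(x)e^{-zx}\,dx,
$$
so $|P(z)|\le1$. On $\operatorname{Re}z\ge-1$, the maximum principle bounds the modulus of
$$
P(z)\prod_j\frac{z-t_j}{z+2+t_j}
$$
by one. Thus, on the whole circle $|z|=r$,
$$
|P(z)|\le\Big(\frac{r+3}{r-1}\Big)^m\le e^{4m/(r-1)}.
$$
Now use $p^{(\nu)}(y)=\frac1{2\pi i}\oint_{|z|=r}z^\nu P(z)e^{zy}\,dz$. ∎

Choose $x_1,\dots,x_m\le0$ to maximize $|\det(e^{t_jx_i})|$. A positive maximum exists because the exponentials are linearly independent and vanish at $-\infty$. By Cramer's rule, the interpolation basis $g_1,\dots,g_m$ of $\mathcal P$ satisfies
$$
g_i(x_j)=\mathbf 1\{i=j\},\qquad |g_i|\le1\ \text{ on }(-\infty,0].
$$
Differentiation is invertible on $\mathcal P$, so there is a basis $p_1,\dots,p_m$ with $p_i'=g_i$. Applying Lemma D.1 with $r=m+1$ to $g_i$, and to its translates $g_i(x+\cdot)$ for $x\le0$, gives
$$
|p_i''|\le Cm^2\quad\text{on }(-\infty,1/m]. \tag{13}
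$$

Let $N=\lfloor(k-1)/m\rfloor\ge k/(4m)$. Form $Q$ from $N$ copies of each $x_j$, and fill the remaining coordinates with zeros. There is at least one remaining coordinate, so $\max Q=0$. Form $Q'$ by moving one of these zeros to $D>0$ and moving every copy of $x_j$ to $x_j+\delta_j$.

The two vectors have the same logsumexps exactly when $\sum_ap_i(Q_a)=\sum_ap_i(Q'_a)$ for every $i$. These equations can be written as
$$
\delta_i=-\frac{p_i(D)-p_i(0)}{N}-\sum_{j=1}^m\big[p_i(x_j+\delta_j)-p_i(x_j)-p_i'(x_j)\delta_j\big]. \tag{14}
$$
By (13), the last sum is at most $Cm^3\|\delta\|_\infty^2$ in absolute value when $\|\delta\|_\infty\le1/m$. It is therefore at most $\eta/2$ on the cube $\|\delta\|_\infty\le\eta$, where $\eta=1/(C_2m^3)$ and $C_2$ is a large absolute constant.

Choose $S>0$, and then $D>0$, by
$$
Se^S=\frac{k}{8C_2m^4},\qquad D+4\sqrt{mD}=S.
$$
Lemma D.1, applied to $g_i$ with $r=1+2\sqrt{m/D}$, gives
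$$
|p_i(D)-p_i(0)|\le Dr\,e^S\le Se^S\le N\eta/2.
$$
The right side of (14) thus maps the cube continuously into itself. Brouwer's theorem provides a solution.

For this solution, $T(Q')=T(Q)$ and $\max Q'\ge D$. Hence
$$
\mathcal E(T)\ge D=\frac{S^2}{\big(\sqrt{4m+S}+2\sqrt m\big)^2}\ge\frac{S^2}{16m+4S}.
$$
If $m\le k^{1/5}$, then $S\ge L/C$, which proves the stated order. If $m=o(L)$, then $S=(1-o(1))L$ and $D=(1-o(1))S$.

### D.2 Upper bound

We use the Chebyshev argument familiar from the analysis of the Lanczos method (Kuczyński & Woźniakowski, 1992). Take $t_j=j/m$, and suppose that $Q$ and $Q'$ have the same $m$ logsumexps. After a common shift, and exchanging the vectors if necessary, assume $\max Q=0$ and $\max Q'=D\ge0$. Equality at $t_m=1$ gives $D\le L$.

The multisets $\{e^{Q_a/m}\}$ and $\{e^{Q'_a/m}\}$ have the same power sums of degrees $0,\dots,m$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. The polynomial $1+\mathsf T_m(2z-1)$ is nonnegative on $[0,\infty)$ and at most two on $[0,1]$. Summing it over the two multisets gives
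$$
2k\ge\mathsf T_m(1+2D/m)=\cosh\big(2m\operatorname{arsinh}\sqrt{D/m}\big).
$$
For $m\ge L$, it follows that
$$
D\le m\sinh^2\Big(\frac{\log4k}{2m}\Big)\le\frac{CL^2}{m}.
$$

Define $T(Q)$ as the supremum of $\max Q'$ over all vectors $Q'$ with the same $m$ logsumexps as $Q$. This operator depends only on those logsumexps and commutes with shifts. It has no dilution, and its accumulation is at most $\min\{L,CL^2/m\}$. ∎
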